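# Exact Conditions and Diophantine Obstructions for Low-Pass Filtering in PID Control of Time-Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear system with state delays and a well-posed stabilizing PID controller. Appeltans, Niculescu and Michiels showed that a fast first-order derivative filter yields strong stability if all eigenvalues of $BK_dC$ have real part below one, and destroys stability if some real part exceeds one. This paper determines how far that result can be sharpened. In the remaining, critical, case we give a necessary and sufficient condition for all sufficiently fast filters to preserve stability. The condition is decidable for rational matrices and commensurate delays, but in general it depends on number theory. We construct a second-order loop, stable without filter for all values of its two delays, that tolerates all fast filters if $2(\tau_1^2+\tau_2^2)^{1/2}<\pi^2\ell(\tau_2/\tau_1)$ and does not under the opposite strict inequality. Here $\ell$ is the Lagrange constant of Diophantine approximation. The same constant governs the required cut-off frequency for gains just below the critical one. For a suitable fixed pair of computable delays, no algorithm decides from the rational matrices of a critical loop whether it tolerates all fast filters. Finally, Littlewood's conjecture is equivalent to the assertion that one particular loop, with three free delay parameters, never has this property.

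**Keywords:** PID control, strong stability, low-pass filter, Diophantine approximation.

**AMS subject classifications:** 93B35, 93C23, 93D15, 11J06.

## 1 Introduction

This paper concerns the implementation of proportional-integral-derivative (PID) controllers for multivariable linear systems with discrete state delays. In practice the derivative is passed through a filter $1/(1+\lambda T)$. The question is whether a loop designed for $T=0$ remains stable for all small $T>0$.

Our starting point is the work of Appeltans, Niculescu and Michiels [1], which builds on [2, 3]. Let $\alpha(\cdot)$ denote the largest real part of the eigenvalues of a matrix. By [1, Propositions 4.1 and 4.4], a fast filter makes a stable loop strongly stable if $\alpha(BK_dC)<1$, and unstable if $\alpha(BK_dC)>1$. The design procedure of [1] therefore imposes the first inequality as a constraint. Neither inequality involves the delays. One might expect that a few more algebraic conditions, for the boundary $\alpha(BK_dC)=1$, would complete them to an exact test. We show that this is so for commensurate delays, and impossible already for two states and two incommensurate delays.

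To our knowledge, later work has not settled this boundary case. Michiels [4] studies filters in delay-difference and neutral equations. Torres-García and Michiels [5] optimize $T$ together with the gains, and Michiels, Bribiesca-Argomedo and Auriol [6] describe fractal-like stability crossing curves for filtered control of hyperbolic equations. The closest result is due to Liu, Wu and Zhang [7]. For sampled PID control of delay-free plants, they compute the first-order drift of a simple critical eigenvalue, which decides stability when its radial component is nonzero. The condition derived here allows delays, multiple eigenvalues and degeneracy of any order.

Arithmetic conditions are known in other settings. Rational independence of delays is central for neutral equations [8], and Junca and Lombard [9] meet a Diophantine condition in a critical nonlinear neutral equation. All loops considered here are of retarded type. From Chonev, Ouaknine and Worrell [10], who study real zeros of exponential polynomials, we borrow two ideas: polynomially weighted terms $1-\cos(\cdot)$ detect Lagrange constants, and a single basic frequency can be handled by semialgebraic geometry.

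Section 2 introduces the set-up and the main example. Section 3 proves the exact condition (Proposition 3.2). Section 4 contains the main result, Proposition 4.1, which expresses the behavior of the example through the Lagrange constant of its delay ratio, and derives undecidability from it. Section 5 shows that high stabilizing cut-off frequencies can be made to follow the sign of a prescribed exponential polynomial, which leads to Littlewood's conjecture. Section 6 extends the exact condition to finite differences, and Section 7 concludes.

## 2 Problem statement

We consider the real system

$$
\dot x(t)=A_0x(t)+\sum_{k=1}^K A_kx(t-\tau_k)+Bu(t),\qquad y(t)=Cx(t),\tag{1}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and positive delays, under the control law

$$
u(t)=K_py(t)+K_d\zeta(t)+K_i\int_0^t y(s)\,ds,\qquad T\dot\zeta(t)+\zeta(t)=\dot y(t).\tag{2}
$$

The value $T=0$ gives the *ideal* loop. With $q=\operatorname{rank}K_i$ and

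$$
\Delta(\lambda)=\lambda I-A_0-\sum_{k=1}^K A_ke^{-\lambda\tau_k}-B\Big(K_p+\frac{K_i}{\lambda}\Big)C,
$$

the characteristic function of [1] can be written as

$$
H(\lambda;T)=\lambda^q\det\Big(\Delta(\lambda)-\frac{\lambda}{1+\lambda T}BK_dC\Big).
$$

Its singularity at the origin is removable. The loop is of retarded type for $T>0$, and also for $T=0$ if $I-BK_dC$ is invertible. It is then exponentially stable exactly when $H(\cdot;T)$ has no zero in the closed right half-plane. We abbreviate this to *stable*, and call the loop *unstable* otherwise.

**Definition 2.1.** The loop (1)–(2) is

- *admissible* if $I-BK_dC$ is invertible and the ideal loop is stable;
- *critical* if it is admissible and $\alpha(BK_dC)=1$;
- *filterable* if it is stable for all sufficiently small $T>0$.

The matrices $BK_dC$ and $CBK_d$ have the same nonzero eigenvalues. In a critical loop, those with real part one form pairs $1\pm\mathrm i\beta$ with $\beta>0$. Hence $n,m,p\ge2$, and the following example has the smallest possible dimensions.

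**Example 2.1.** Let $0<\tau_1<\tau_2$, $C=I_2$ and

$$
A_1=A_2=\frac1{96}\begin{bmatrix}1&0\\-1&0\end{bmatrix},\qquad A_0=-2A_1,\qquad B=\frac13\begin{bmatrix}1&1\\-1&2\end{bmatrix},
$$

$$
K_p=\begin{bmatrix}-3&4\\0&2\end{bmatrix},\qquad K_i=\begin{bmatrix}1&8\\0&0\end{bmatrix},\qquad K_d=2(1-\epsilon)I_2 .
$$

The eigenvalues of $BK_dC$ are $(1-\epsilon)(1\pm\mathrm i/\sqrt3)$. Writing

$$
\xi=\frac1\lambda,\qquad v=\frac{2-e^{-\lambda\tau_1}-e^{-\lambda\tau_2}}{32},
$$

we have

$$
G(\lambda):=\lambda^{-1}B^{-1}\Delta(\lambda)=\begin{bmatrix}2+(3+v)\xi-\xi^2&-1-4\xi-8\xi^2\\1&1-2\xi\end{bmatrix}.\tag{3}
$$

For $\epsilon=0$ this gives

$$
3H(\lambda;0)=\lambda^3\det(G-2I)=\lambda^3+\lambda^2+3\lambda+2-v\,\lambda(\lambda+2).\tag{4}
$$

Appendix A shows that (4) has no zero in the closed right half-plane. Thus the loop with $\epsilon=0$ is critical for all delays.

The coefficients of the ideal loop, written as a retarded equation, are continuous in $\epsilon$. For small $\epsilon>0$ the loop is therefore admissible, and it is filterable by [1, Proposition 4.1]. We shall see that for $\epsilon=0$ and $\tau_1=1$ it is filterable if $\tau_2=\sqrt2$, but not if $\tau_2=\sqrt3$ or if $\tau_2$ is rational. $\diamond$

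**Remark 2.1.** For fixed $T>0$, stability is equivalent to strong stability in the sense of [1, Definition 4.1]. The perturbation argument in the proof of [1, Proposition 4.4] uses only the stability of the filtered loop, and the converse follows by taking identity perturbations. All statements below about filtered loops thus also hold for strong stability. $\diamond$

## 3 Preserving stability in the critical case

### 3.1 An exact condition

Define

$$
L(\lambda)=\lambda\,C\Delta(\lambda)^{-1}BK_d,\qquad Q=\{\mu\in\mathbb C:\Re\mu\ge1,\ \Im\mu\ge0\}.
$$

For $\Re\lambda\ge0$ and $|\lambda|$ large, $\Delta(\lambda)$ is invertible and $L(\lambda)=CBK_d+O(1/|\lambda|)$. In that region, which does not depend on $T$ or $K_d$, the identity $\det(I-XY)=\det(I-YX)$ gives

$$
H(\lambda;T)=0\iff 1+\lambda T\text{ is an eigenvalue of }L(\lambda).\tag{5}
$$

The next proposition relates unstable values of $T$ to the behavior of $L$ on the imaginary axis. It includes a gain factor, which will be needed in Section 4.

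**Proposition 3.1.** *Suppose that the loop is critical. Let $\gamma_j\to1$ be real, and let $\Sigma_j$ be the loop with derivative gain $\gamma_jK_d$.*

*(a) Let $\omega_j\to+\infty$, and let $\mu_j\in Q$ be eigenvalues of $\gamma_jL(\mathrm i\omega_j)$ that converge to $1+\mathrm i\beta$. Then, for large $j$, $\Sigma_j$ is unstable for some $T_j>0$, where $T_j\omega_j\to\beta$.*

*(b) Let $\Sigma_j$ be unstable for $T=T_j$, where $T_j\to0+$. Then, along a subsequence, there exist $\omega_j$, $\mu_j$ and $\beta$ as in (a) with $T_j\omega_j\to\beta$.*

*Proof.* Every eigenvalue of $CBK_d$ in $Q$ has the form $1+\mathrm i\beta$ with $\beta>0$. In particular, $\beta>0$ in (a).

(a) For $\phi\in[0,\pi/2]$, choose a continuous eigenvalue $\mu(\phi)$ of $\gamma_jL(\omega_je^{\mathrm i\phi})$ with $\mu(\pi/2)=\mu_j$. These matrices converge to $CBK_d$ uniformly in $\phi$. By continuity, the whole branch stays within $o(1)$ of $1+\mathrm i\beta$.

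The function $\arg(\mu(\phi)-1)-\phi$ is therefore positive at $0$. It is nonpositive at $\pi/2$ because $\mu_j\in Q$, so it vanishes at some $\phi_j$. By (5), $\omega_je^{\mathrm i\phi_j}$ is a characteristic root for $T_j=|\mu(\phi_j)-1|/\omega_j$.

(b) Let $\lambda_j=\sigma_j+\mathrm i\nu_j$ be a characteristic root with $\sigma_j\ge0$. By conjugation we may take $\nu_j\ge0$. The characteristic functions converge to $H(\cdot;0)$ uniformly on bounded subsets of the closed right half-plane, so $|\lambda_j|\to\infty$. By (5), a subsequence of $1+\lambda_jT_j\in Q$ converges to an eigenvalue $1+\mathrm i\beta$ of $CBK_d$. Thus $\nu_jT_j\to\beta>0$.

Take a disc $U$ centered at $1+\mathrm i\beta$ whose closure lies in the open upper half-plane and contains no other eigenvalue of $CBK_d$. For large $j$, define

$$
f_j(\lambda)=\max\{\Re\mu-1:\ \mu\in U\text{ is an eigenvalue of }\gamma_jL(\lambda)\}
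$$

on $\Omega_j=\{\Re\lambda\ge0,\ |\lambda|\ge\nu_j/2\}$. This function is continuous. In the interior of $\Omega_j$, away from the isolated branch points of the eigenvalues, it is locally a maximum of harmonic functions. Isolated points are removable for continuous subharmonic functions [11, Section 3.6], so $f_j$ is subharmonic throughout the interior.

Choose $\delta_j>0$ with $\delta_j\to0$ and $f_j\le\delta_j$ on $\Omega_j$. Put $R_j=2\delta_j/T_j=o(\nu_j)$. The half-disc $\{|\lambda-\mathrm i\nu_j|\le R_j,\ \Re\lambda\ge0\}$ lies in $\Omega_j$. It contains $\lambda_j$, because $\sigma_jT_j\le f_j(\lambda_j)\le\delta_j$.

We claim that $f_j(\mathrm i\omega_j)\ge0$ for some $\omega_j$ with $|\omega_j-\nu_j|\le R_j$. If $\sigma_j=0$, take $\omega_j=\nu_j$. Otherwise, suppose that $f_j<0$ on the diameter. The semicircle has harmonic measure $\frac4\pi\arctan(\sigma_j/R_j)$ at $\lambda_j$, so the maximum principle gives

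$$
\sigma_jT_j\le f_j(\lambda_j)\le\frac4\pi\,\frac{\delta_j\sigma_j}{R_j}=\frac2\pi\,\sigma_jT_j ,
$$

a contradiction. This proves the claim. The eigenvalue that attains $f_j(\mathrm i\omega_j)$ lies in $Q$ and tends to $1+\mathrm i\beta$, and $T_j\omega_j\to\beta$. $\square$

An exact condition is now obtained by testing $L(\mathrm i\omega)$ in place of its limit $CBK_d$.

**Proposition 3.2.** *A critical loop is filterable if and only if $L(\mathrm i\omega)$ has no eigenvalue in $Q$ for all sufficiently large $\omega>0$.*

*Proof.* Take $\gamma_j=1$ in Proposition 3.1. If eigenvalues in $Q$ occur at arbitrarily high frequencies, a subsequence of them converges to some $1+\mathrm i\beta$. Part (a) then gives unstable values $T_j\to0$. Part (b) is the converse. $\square$

### 3.2 Commensurate delays

When all delays are multiples of a single one, the condition reduces to a finite algebraic test. The argument follows that of [10, Theorem 8].

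**Proposition 3.3.** *Let $\tau_k=n_kh$ with positive integers $n_k$. Among the values $h>0$ for which the loop is critical, filterability does not depend on $h$. For critical loops with rational matrices, it can be decided by an algorithm from the matrices and the $n_k$.*

*Proof.* Write $L(\mathrm i\omega)=\mathcal L(\omega,e^{-\mathrm i\omega h})$, where $\mathcal L(\omega,w)$ is rational. It is defined for $|w|=1$ and $\omega\ge R$, with $R$ computable from the matrices. The set

$$
\mathcal B=\{(\omega,w):\ \omega\ge R,\ |w|=1,\ \mathcal L(\omega,w)\text{ has an eigenvalue in }Q\}
$$

is semialgebraic and independent of $h$. If it is bounded, the loop is filterable by Proposition 3.2.

If it is unbounded, it contains the graph of a continuous semialgebraic function $w(\omega)$ on a half-line, and this function has a limit at infinity [12, Chapter 2]. Hence $w(\omega)=e^{\mathrm i\phi(\omega)}$ with $\phi$ continuous and bounded. Then $\omega h+\phi(\omega)\in2\pi\mathbb Z$ for arbitrarily large $\omega$, and the loop is not filterable.

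Boundedness of $\mathcal B$ is decidable by the Tarski–Seidenberg theorem. $\square$

## 4 Losing stability for arithmetic reasons

Let $\|s\|$ be the distance from $s\in\mathbb R$ to the nearest integer. The *Lagrange constant* of $\theta\in\mathbb R$ is

$$
\ell(\theta)=\liminf_{j\to\infty}\,j\|j\theta\| .
$$

We use the following classical facts [13, 14]. The constant vanishes for rational $\theta$ and for almost all real $\theta$. It never exceeds $1/\sqrt5$, and attains this value on a dense set. The set where it is positive has Hausdorff dimension one. For irrational $\theta=[a_0;a_1,a_2,\dots]$, Perron's formula reads

$$
\frac1{\ell(\theta)}=\limsup_{j\to\infty}\big([a_j;a_{j+1},\dots]+[0;a_{j-1},\dots,a_1]\big).\tag{6}
$$

### 4.1 Analysis of the second-order example

For Example 2.1 with small $\epsilon>0$, let $\widehat T(\epsilon)$ be the largest number in $(0,1]$ such that the loop is stable for all $T\in(0,\widehat T(\epsilon))$. This is the threshold whose existence is asserted in [1, Proposition 4.1]. Part (b) below shows that the arithmetic of the delays also matters under the hypothesis of that proposition.

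**Proposition 4.1.** *Consider Example 2.1 with arbitrary delays $0<\tau_1<\tau_2$, and put*

$$
\kappa=\frac{\pi^4\,\ell(\tau_2/\tau_1)^2}{4(\tau_1^2+\tau_2^2)} .
$$

*(a) For $\epsilon=0$, the loop is filterable if $\kappa>1$ and is not filterable if $\kappa<1$.*

*(b) For every value of $\kappa$,*

$$
\limsup_{\epsilon\to0+}\frac{\epsilon}{\widehat T(\epsilon)^3}=2\max(0,1-\kappa).
$$

*If $\kappa>1$, then moreover $\liminf_{\epsilon\to0+}\widehat T(\epsilon)>0$.*

*Proof.* We first expand the relevant eigenvalue of $L$ for $\epsilon=0$. By (3), $L=2G^{-1}$, and the trace and determinant of $G$ are

$$
t=3+(1+v)\xi-\xi^2,\qquad d=3+(3+v)\xi+(1-2v)\xi^2+2\xi^3 .
$$

For small $\xi$, the only eigenvalue of $L$ in the closed upper half-plane is

$$
\mu=\frac td+\mathrm i\sqrt{\frac4d-\frac{t^2}{d^2}} .
$$

Let $\simeq$ denote equality up to $O(|v|^2|\xi|^2+|\xi|^4)$, uniformly for $|v|\le1$. This error also absorbs $O(|v||\xi|^3)$. We find successively

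$$
\begin{aligned}
\frac3d&\simeq1-\Big(1+\frac v3\Big)\xi+\frac{2+4v}3\,\xi^2-\xi^3,\\
\frac td&\simeq1-\frac23\xi+\frac89v\xi^2-\frac49\xi^3,\\
\frac4d-\frac{t^2}{d^2}&\simeq\frac13-\frac49\big(v\xi-\xi^2+\xi^3\big).
\end{aligned}
$$

Therefore

$$
\mu\simeq1-\frac23\xi+\frac89v\xi^2-\frac49\xi^3+\frac{\mathrm i}{\sqrt3}\Big(1-\frac23\big(v\xi-\xi^2+\xi^3\big)\Big).
$$

At $\lambda=\mathrm i\omega$ we have $\mathrm i\xi=\omega^{-1}$ and $\mathrm i\xi^3=-\omega^{-3}$. Moreover $|1-16v|\le1$, which gives $|v|^2\le\Re v/8$. Taking real parts, we obtain

$$
\Phi(\omega):=\tfrac12(\sqrt3\,\omega)^3\big(\Re\mu(\mathrm i\omega)-1\big)
=1-\big(1+O(\omega^{-1})\big)\,\omega^2\,\Re v(\mathrm i\omega)+O(\omega^{-1}).\tag{7}
$$

Next we show that

$$
\liminf_{\omega\to\infty}\omega^2\,\Re v(\mathrm i\omega)=\kappa.\tag{8}
$$

Put $\tau=(\tau_1,\tau_2)$ and $\theta=\tau_2/\tau_1$. Let $r(\omega)$ be the Euclidean distance from $\omega\tau$ to the lattice $2\pi\mathbb Z^2$. The lattice point $2\pi(j,j')$ has distance $2\pi\tau_1|j\theta-j'|/|\tau|$ from the line $\mathbb R\tau$. Whenever $\omega\tau$ is at bounded distance from this point, $\omega=2\pi j/\tau_1+O(1)$. Consequently,

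$$
\liminf_{\omega\to\infty}\omega\,r(\omega)=\frac{4\pi^2\ell(\theta)}{|\tau|}.
$$

The quantity $32\,\Re v=2-\cos\omega\tau_1-\cos\omega\tau_2$ is at least $2r^2/\pi^2$, and it equals $(\frac12+o(1))r^2$ as $r\to0$. This proves (8).

By (7) and (8), $\limsup_{\omega\to\infty}\Phi(\omega)=1-\kappa$. Statement (a) now follows from Proposition 3.2.

For (b) we apply Proposition 3.1 with $\gamma_j=1-\epsilon_j$ and $\beta=1/\sqrt3$. For large $\omega$,

$$
(1-\epsilon)\mu(\mathrm i\omega)\in Q\iff\frac{\epsilon}{1-\epsilon}\,(\sqrt3\,\omega)^3\le2\Phi(\omega).\tag{9}
$$

Suppose that $\epsilon_j\to0+$ and $\widehat T(\epsilon_j)\to0$. Choose unstable values $T_j$ with $T_j/\widehat T(\epsilon_j)\to1$. Along a subsequence, Proposition 3.1(b) gives frequencies that satisfy the inequality in (9), with $\sqrt3\,\omega_jT_j\to1$. Along this subsequence,

$$
0\le\limsup_j\frac{\epsilon_j}{\widehat T(\epsilon_j)^3}\le2(1-\kappa).
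$$

If $\kappa>1$ this is impossible, so $\widehat T$ stays away from zero. Since $\epsilon/\widehat T^3\to0$ along any sequence on which $\widehat T$ stays away from zero, the upper bound in (b) follows for every $\kappa$.

For the lower bound, let $\kappa<1$ and choose $\omega_j\to\infty$ with $\Phi(\omega_j)\to1-\kappa$. Define $\epsilon_j\to0+$ by equality in (9). Proposition 3.1(a) gives unstable values $T_j$ with $\sqrt3\,\omega_jT_j\to1$. Hence

$$
\frac{\epsilon_j}{\widehat T(\epsilon_j)^3}\ge\frac{\epsilon_j}{T_j^3}\to2(1-\kappa).\qquad\square
$$

**Example 4.1.** We have $\ell(\sqrt2)=1/\sqrt8$ and $\ell(\sqrt3)=1/\sqrt{12}$. The delays $(1,\sqrt2)$ give $\kappa=\pi^4/96>1$, so one threshold $\widehat T$ serves for all small $\epsilon\ge0$. The delays $(1,\sqrt3)$ give $\kappa=\pi^4/192<1$, and any rational ratio gives $\kappa=0$. In these cases $1/\widehat T(\epsilon)$ grows like $\epsilon^{-1/3}$ along a sequence of gains, each of which satisfies the design constraint of [1]. $\diamond$

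**Remark 4.2.** For $\epsilon=0$, the filterable delay pairs form a Lebesgue null set. They are nevertheless dense in the sector $0<\tau_1<\tau_2$, $|\tau|<\pi^2/(2\sqrt5)$. They also have Hausdorff dimension two, because in the coordinates $(\theta,|\tau|)$ they contain $\{\theta>1:\ell(\theta)>1/j\}\times(0,\pi^2/(2j))$ for every $j$. $\diamond$

### 4.2 Nonexistence of an exact algorithm

The following proposition shows that Proposition 3.3 does not extend to incommensurate delays. The obstacle is caused by the filter alone, since the ideal loop is stable for all delays in every instance used in the proof.

**Proposition 4.3.** *There is a computable number $\theta>1$ such that no algorithm decides filterability for critical loops with rational matrices, $n=m=p=2$ and the fixed delays $(1,\theta)$.*

*Proof.* We use Specker's device of storing the halting problem in a limit. Let $b_{k,j}=2$ if the $j$th Turing machine halts on empty input within $k$ steps, and $b_{k,j}=1$ otherwise. Put $b_j=\lim_kb_{k,j}$. Define $\theta=[1;a_1,a_2,\dots]$ by concatenating, for $k=1,2,\dots$, the blocks

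$$
\underbrace{1,\dots,1}_{k},\ 4,\ b_{k,1},\dots,b_{k,k}.
$$

This number is computable. The terms in (6) with $a_j\le2$ do not exceed $4$, and the terms with $a_j=4$ converge. Thus

$$
1/\ell(\theta)=4+[0;b_1,b_2,\dots]+[0;1,1,\dots].
$$

The partial quotients of a computable irrational number are computable, whereas the sequence $(b_j)$ is not. Hence $\ell(\theta)$ is not computable.

For rational $h>0$, take Example 2.1 with $\epsilon=0$ and delays $(1,\theta)$, and replace $A_k,K_p,K_i$ by $hA_k,hK_p,h^2K_i$. After rescaling time, this is Example 2.1 with delays $(h,h\theta)$. It is therefore critical. By Proposition 4.1 it is filterable for $h<h_*$ and not for $h>h_*$, where

$$
h_*=\frac{\pi^2\ell(\theta)}{2\sqrt{1+\theta^2}} .
$$

A decision procedure would compute $h_*$ by bisection, and hence would compute $\ell(\theta)$. $\square$

**Remark 4.4.** The same bisection shows that a decision procedure for algebraic delays would compute the Lagrange constant of every real algebraic number. This is the Diophantine problem used as evidence of hardness in [10]. We do not claim undecidability for algebraic delays. $\diamond$

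## 5 Design of loops with prescribed stabilizing cut-off frequencies

Example 2.1 encodes one particular approximation problem. We now give a general construction. It controls stability at individual values of $T$ and still needs only two inputs and two outputs.

**Proposition 5.1.** *Let $P_0,\dots,P_K$ be polynomials with coefficients in $\mathbb Q(\mathrm i)$. One can compute from them a loop (1)–(2), with rational matrices and $m=p=2$, that is critical for all positive delays and has the following property. Fix the delays, put $\tau_0=0$, and let*

$$
g(\omega)=\Re\sum_{k=0}^KP_k(\omega)e^{-\mathrm i\omega\tau_k}.
$$

*Then there is a $c>0$ such that, for all sufficiently small $T>0$, the loop is stable if $g(1/T)>cT$ and unstable if $g(1/T)<-cT$.*

*Proof.* Let $D$ bound the degrees of the $P_k$ and put $N=2D+2$. For an integer $a\ge3$, to be chosen, define

$$
\eta=\frac a{\lambda+a},\qquad \rho=\eta^{N+1},\qquad
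\chi=\frac{\mathrm i}a\big(\eta+\dots+\eta^{N+1}\big)(1-\rho)=\frac{\mathrm i}{\lambda}(1-\rho)^2 .
$$

With $z_1=(4-3\mathrm i)/5$, $z_2=(3-4\mathrm i)/5$ and $w_k=e^{-\lambda\tau_k}$, let

$$
\psi=\big(z_1+(1-z_1)\rho\big)\big(z_2+(1-z_2)\rho\big)+\sum_{k=0}^K\chi^NP_k(1/\chi)\,w_k .\tag{10}
$$

In the closed right half-plane, $|\eta|\le1$ and $|\chi|\le2(N+1)/a$. There the first term of (10) has modulus at least $(1-\sqrt{2/5})(1-\sqrt{4/5})>1/30$. Each $\chi^NP_k(1/\chi)$ is a polynomial in $\chi$ divisible by $\chi^{D+2}$. We can therefore compute an $a$, independent of the delays, such that

$$
|\psi(\lambda)|\ge1/60\qquad\text{for }\Re\lambda\ge0.\tag{11}
$$

We next realize $1-\psi$ as the function $L$ of a loop. The expression (10) is a polynomial in $\eta$ whose coefficients are affine in $w_1,\dots,w_K$. Identically in the $w_k$, it equals $1$ at $\eta=1$ and $z_1z_2=-\mathrm i$ at $\eta=0$. Hence

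$$
1-\psi=(1-\eta)\Big(1+\mathrm i+\sum_{j=1}^J\sum_{k=0}^Kc_{jk}\,\eta^jw_k\Big)
$$

for some $J$ and some $c_{jk}\in\mathbb Q(\mathrm i)$. Consider the system with complex signals

$$
\begin{aligned}
\dot x_j&=a(x_{j-1}-x_j),\qquad j=1,\dots,J,\qquad x_0:=u,\\
\dot y(t)&=-ay(t)+(1+\mathrm i)u(t)+\sum_{j,k}c_{jk}\,x_j(t-\tau_k).
\end{aligned}
$$

Since $1-\eta=\lambda/(\lambda+a)$, its transfer function is $(1-\psi)/\lambda$. Separating real and imaginary parts gives a system (1) with rational matrices and $m=p=2$.

Take $K_d=I_2$ and $K_p=K_i=0$. Then $CBK_d$ has eigenvalues $1\pm\mathrm i$, and

$$
H(\lambda;T)=\frac{(\lambda+a)^{2J+2}}{(1+\lambda T)^2}\,\big(\lambda T+\psi(\lambda)\big)\Big(\lambda T+\overline{\psi(\bar\lambda)}\Big).
$$

By (11), the loop is critical. The last two factors have conjugate zeros. With $\omega=1/T$, it therefore suffices to locate the solutions of

$$
\lambda-\mathrm i\omega=-\omega\big(\psi(\lambda)+\mathrm i\big).\tag{12}
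$$

For large $|\lambda|$ with $\Re\lambda\ge-2$, we have $\psi+\mathrm i=O(|\lambda|^{-D-2})$. By (11), any solution of (12) in the closed right half-plane has $|\lambda|\ge\omega/60$. For large $\omega$ it thus lies in the disc $|\lambda-\mathrm i\omega|<1$.

By Rouché's theorem this disc contains exactly one solution $\lambda_T$, and $\lambda_T-\mathrm i\omega=O(\omega^{-D-1})$. Cauchy's estimate gives $\psi'=O(\omega^{-D-2})$ on the disc. Substitution in (12) yields

$$
\Re\lambda_T=-\omega\,\Re\psi(\mathrm i\omega)+O(\omega^{-N}).
$$

At $\lambda=\mathrm i\omega$ we have $\rho=O(\omega^{-N-1})$ and $\chi=\omega^{-1}(1+O(\omega^{-N-1}))$. Hence $\Re\psi(\mathrm i\omega)=\omega^{-N}g(\omega)+O(\omega^{-N-1})$, and

$$
\Re\lambda_T=-T^{N-1}\big(g(1/T)+O(T)\big).\qquad\square
$$

**Example 5.1.** The choice $g(\omega)=\cos\omega$ gives a loop with one delay that switches between stability and instability infinitely often as $T\to0$. Asymptotically, half of the cut-off frequencies are stabilizing. $\diamond$

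**Example 5.2.** Take

$$
g(\omega)=1-\frac{\omega^2}{32}(2-\cos\omega\tau_1-\cos\omega\tau_2).
$$

By (8), $\limsup g=1-\kappa$. The resulting loop has arbitrarily small stabilizing values of $T$ if $\kappa<1$, and is unstable for all small $T$ if $\kappa>1$. The scaling and bisection in the proof of Proposition 4.3 apply again. For critical loops with rational matrices and the delays $(1,\theta)$ of that proposition, it is thus also undecidable whether every sufficiently fast filter destabilizes. So neither half of [1, Proposition 4.1] can be completed to an exact algorithmic test valid for all computable delays. $\diamond$

*Littlewood's conjecture* states that

$$
\Lambda(\theta_1,\theta_2):=\liminf_{j\to\infty}j\,\|j\theta_1\|\,\|j\theta_2\|=0
$$

for all real $\theta_1,\theta_2$. It can be phrased as a statement about one family of loops.

**Proposition 5.2.** *There is a loop with fixed rational matrices, $m=p=2$, and the five delays*

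$$
h_0,\quad h_1,\quad h_2,\quad h_2+h_1,\quad h_2-h_1,
$$

*that is critical for all $h_0>0$ and $h_2>h_1>0$ and has the following property. Littlewood's conjecture holds if and only if no choice of $(h_0,h_1,h_2)$ makes the loop filterable.*

*Proof.* Apply Proposition 5.1 to

$$
g(\omega)=\omega^8(1-\cos h_0\omega)+M(\omega)-1,\qquad M(\omega)=\omega^2(1-\cos h_1\omega)(1-\cos h_2\omega).
$$

Expanding the product gives the five delays, with polynomials $P_k$ that do not depend on them. Put $\theta_l=h_l/h_0$ and $\omega_j=2\pi j/h_0$. Since $8\|s\|^2\le1-\cos2\pi s\le2\pi^2\|s\|^2$, the value $M(\omega_j)$ lies between two positive absolute multiples of

$$
h_0^{-2}\big(j\,\|j\theta_1\|\,\|j\theta_2\|\big)^2 .
$$

If $\Lambda(\theta_1,\theta_2)=0$, then $\liminf_jg(\omega_j)=-1$, and the loop is not filterable.

Conversely, suppose that $\Lambda(\theta_1,\theta_2)>0$ for some pair. After adding integers we may assume $0<\theta_1<\theta_2$. Put $h_l=\theta_lh_0$, and choose $h_0$ so small that $M(\omega_j)\ge3$ for all large $j$.

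If $g(\omega)\le1$ at a large $\omega$, then $M(\omega)\le2$ and $\omega^8(1-\cos h_0\omega)\le2$. The second inequality places $\omega$ within $O(\omega^{-4})$ of some $\omega_j$. As $M'=O(\omega^2)$, it follows that $M(\omega)\ge3-o(1)$, a contradiction. Hence $g>1$ at all high frequencies, and the loop is filterable. $\square$

## 6 Extension to finite differences

Suppose that $\zeta(t)$ in (2) is replaced by $(y(t)-y(t-T))/T$. Define

$$
S=\{\mu\in\mathbb C:\ |\Im\mu|<\pi,\ \Re\mu<\Im\mu\,\cot(\Im\mu)\},
$$

where $0\cot0=1$. By [1, Proposition 3.2], stability is lost for small $T$ if $BK_dC$ has an eigenvalue outside the closure $\overline S$. The method of Section 3 gives an exact condition in all other admissible cases.

**Proposition 6.1.** *Suppose that the loop is admissible and that all eigenvalues of $BK_dC$ lie in $\overline S$. The finite-difference loop is stable for all sufficiently small $T>0$ if and only if, for all sufficiently large $\omega>0$, every eigenvalue of $L(\mathrm i\omega)$ with nonnegative imaginary part lies in $S$.*

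*Proof.* Put $F(s)=s/(1-e^{-s})$. Then (5) holds with $F(\lambda T)$ in place of $1+\lambda T$. By [3, Lemma A.1], $F$ maps the open right half-plane into the complement of $\overline S$. Moreover, $F(0)=1$, $|F(s)|\ge|s|/2$ for $\Re s\ge0$, and

$$
F(\mathrm i\beta)=\frac\beta2\cot\frac\beta2+\mathrm i\,\frac\beta2 .
$$

It follows that the products $\lambda_jT_j$ in the proof of Proposition 3.1(b) are bounded, and that their limit points have the form $\mathrm i\beta$ with $0<\beta<2\pi$. Every eigenvalue of $CBK_d$ in $Q':=\{\mu\notin S:\Im\mu\ge0\}$ equals $F(\mathrm i\beta)$ for such a $\beta$.

The displayed formula also gives $F'(\mathrm i\beta)\ne0$. The local inverse $F^{-1}$ maps the boundary of $S$ to the imaginary axis, and $\Re F^{-1}(\mu)\ge0$ exactly when $\mu\notin S$. The proofs of Propositions 3.1 and 3.2 now apply with $Q$, $1+\mathrm i\beta$ and $\mu-1$ replaced by $Q'$, $F(\mathrm i\beta)$ and $F^{-1}(\mu)$. $\square$

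## 7 Concluding remarks

For well-posed loops, the gap between the two filter conditions of [1] is closed by a condition on $L(\mathrm i\omega)$ at high frequencies. This condition is a finite algebraic test for commensurate delays. With two states and two incommensurate delays it can depend on the Lagrange constant of the delay ratio, and for suitable computable delays no algorithm evaluates it.

We have not treated ill-posed loops, in which $1$ is an eigenvalue of $BK_dC$. The equality case $\kappa=1$ of Proposition 4.1(a) and decidability for algebraic delays are also left open.

## Appendix A: Stability of the ideal loop in Example 2.1

The polynomial $p_0(\lambda)=\lambda^3+\lambda^2+3\lambda+2$ is Hurwitz, since its coefficients are positive and $1\cdot3>2$. For $\lambda=\mathrm i\omega$ and $s=\omega^2$,

$$
|p_0(\lambda)|^2=(s-2)^2+s(s-3)^2,\qquad|\lambda(\lambda+2)|^2=s(s+4).
$$

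If $s\le1$, then $s(s+4)\le5\le5|p_0|^2$. If $s\ge1$, the Cauchy–Schwarz inequality gives

$$
s(s+4)\le(s+2)^2=\big(5(s-2)-4(s-3)\big)^2\le41\,|p_0|^2 .
$$

By the maximum modulus principle, $|\lambda(\lambda+2)/p_0(\lambda)|\le\sqrt{41}<8$ in the closed right half-plane. There we also have $|v|\le1/8$. Hence (4) has no zero in that half-plane, whatever the delays.
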